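# Predictive Learning with Unknown Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts a function with density $q$ if the arguments at which it guesses the next value correctly form a set of lower density at least $q$. Given an enumerable family of learners and a rational $q$, one deterministic learner is known to reach density $q$ wherever some member of the family exceeds it. This paper asks what one learner can guarantee for all $q$ at once. Weighted majority voting guarantees nothing for $q\le\frac12$.

It is shown that one learner achieves density $q^4$ whenever some member achieves density $q$. For uniform density the corresponding bound is $q^2/8$, and for density with a family of two learners it is $q^3$. In all three cases the exponent and the constant factor are optimal as $q\to0$, even for noncomputable learners on binary data.

## 1 Introduction

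When concepts drift, the best possible learner may be wrong most of the time. Case, Jain, Kaufmann, Sharma and Stephan [3] therefore measure success by the frequency, density or uniform density of correct predictions. They show, for example, that polynomials of degree up to $k$, drifting with permanence $k+2$, can be predicted once in every $k+2$ steps and no more often. Their learner depends on $k$. If the concept class is unknown, one has to combine many learners, all of which may be unreliable.

Theorem 23 of [3] gives one way of doing so. For an enumerable family of total functions and a rational $q$, it constructs a learner which predicts $f$ with density $q$ whenever some member agrees with $f$ with density greater than $q$. The proof applies equally to families of learners. However, $q$ is built into the algorithm, which promises nothing below $q$ and nothing extra above it. We ask: *what is the price of not knowing $q$?*

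Earlier work on combining predictors does not answer this. Randomized or probabilistic predictors can asymptotically match the best member, as shown by Hannan [7] for finite families, by Feder, Merhav and Gutman [6] for finite-state predictors, and by Leshem [8] for primitive recursive ones. The deterministic weighted majority algorithm of Littlestone and Warmuth [9] makes about twice as many mistakes as the best member. This gives density about $2q-1$, which is void for $q\le\frac12$. In a different setting, that of quantitative automata, Boker and Lehtinen [2] separate having a strategy for each threshold from having one for all thresholds.

The barrier at $\frac12$ may appear unavoidable. Every deterministic learner is always wrong on some binary sequence, although on each initial segment one of the constants 0 and 1 is right at least half of the time [5]. But that constant may change infinitely often, and density is a limit inferior. We show that a learner can exploit this, and we determine how far.

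$\mathcal N$ denotes the natural numbers. A *learner* is a total computable map from finite strings over $\mathcal N$ to $\mathcal N$. At *time* $t$ it has seen $f(0)\ldots f(t-1)$ and predicts $f(t)$. A computable function $g$ is identified with the learner predicting $g(t)$ at time $t$. The following criteria are those of [3]; uniform density is due to Royer [10].

**Definition 1** *Given $f$, let $c_M(I)$ be the number of times in the interval $I$ at which $M$ is right, and let $c_M(t)=c_M(\{0,\ldots,t-1\})$. Then $M$ predicts $f$*

- with frequency $a$ out of $b$ *iff $c_M(I)\ge a$ whenever $|I|=b$;*
- with density $q$ *iff $\liminf_t c_M(t)/t\ge q$;*
- with uniform density $q$ *iff $\liminf_t\min_{|I|=t}c_M(I)/t\ge q$.*

**Definition 2** *A* family *is a finite or effectively enumerated sequence $M_0,M_1,\ldots$ of learners. $M$ has* (uniform) density profile $\phi$ *for the family iff, for all $f$ and all $q\in(0,1]$, whenever some member predicts $f$ with (uniform) density $q$, $M$ predicts $f$ with (uniform) density $\phi(q)$.*

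We write $c$ for the count of $M$ and $c_i$ for that of the member with index $i$.

Since Theorem 23 of [3] serves any single $q$ almost without loss, a lower bound must concern a range of values. Ours say that no profile exceeds a given function for all sufficiently small $q$. They hold even if $M$ is noncomputable and only binary $f$ are considered.

In Section 2 we obtain the density profile $q^4$ for every family. In Section 3 we show that $(1+\varepsilon)q^4$ is impossible for the family of finite-state learners. The exponent 4 is optimal already for the periodic binary functions, and hence in the original setting of Theorem 23. Section 4 gives the corresponding results for uniform density, where the profile is $q^2/8$. Section 5 treats families of two learners, where the density profile improves to $q^3$.

Three ideas are borrowed. Selecting the first unrefuted hypothesis is the method of Theorem 23 of [3]. On a logarithmic scale, our density learner uses the doubling strategy for online bidding, and the last step of its optimality proof refines the known lower bound for that problem [4]. The lower bounds also use locking arguments in the manner of Blum and Blum [1].

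## 2 Density Learners

A *claim* is a triple $(i,r,s)$ with $i,s\in\mathcal N$ and a rational *rate* $r\in(0,1)$. It is *true* iff $c_i(t)\ge r(t+1)$ for all $t\ge s$. If $M_i$ predicts $f$ with density $q$, there are true claims of every rational rate in $(0,q)$.

Fix an effective enumeration of the claims. A claim is *alive* at time $t$ iff it is among the first $t$ claims, $s\le t$, and its inequality has held at all times from $s$ to $t$. The *$\ell$-favourite* is the first alive claim of rate at least $\ell$, if there is one.

**Fact 3** *(a) If some claim of rate $r$ is true, then there is a time $t^*$ after which, for every $\ell\le r$, the $\ell$-favourite exists and is true.*

*(b) Let $0\le\alpha\le1$. If $c(t)\ge\alpha c_i(t)$ at some time, in particular if $c(t)\ge\alpha t$, then $c\ge\alpha c_i$ remains valid as long as $M$ copies the predictions of $M_i$.*

**Proof.** (a): Wait until the true claim is alive and the finitely many false claims preceding it have been refuted. (b): Both counts increase by the same amounts. ∎

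The next learner raises its ambition slowly and squares it after every disappointment.

**Theorem 4** *For every family, some learner has density profile $q^4$.*

**Proof.** $M$ works in stages $k=1,2,\ldots$. Stage $k$ starts at a time $t_k$ and has a rational *level* $\ell_k\in(0,1)$, where $t_1=0$ and $\ell_1=\frac12$.

> Predict 0 until some claim is alive. If there is no $\ell_k$-favourite, the stage *fails*.
>
> Otherwise fix the present $\ell_k$-favourite and copy its learner. After each prediction, the stage *fails* if this claim is no longer alive, and otherwise *succeeds* if $c(t)\ge(1-\frac1k)\ell_kt$.
>
> After a failure put $\ell_{k+1}=\ell_k^2$. After a success put $\ell_{k+1}=\ell_k\left(1+\frac{1-\ell_k}k\right)$.

$M$ is total, since repeated squaring brings the level below the rate of an alive claim.

Suppose a claim of rate $r$ is true. It suffices to show that $M$ has density $r^4$. Every stage ends: some claim eventually becomes alive, and if the copied claim stays alive forever, then $c(t)\ge\ell_kt-O(1)$, which leads to success. From now on consider only stages starting after the time $t^*$ of Fact 3.

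Every stage of level at most $r$ succeeds. Hence there are infinitely many successes. Since $\prod_k(1+\frac{1-r}k)$ diverges, the level eventually exceeds $r$. Thereafter it always exceeds $r^2$, because only levels above $r$ are squared.

Put $\theta_k=\min\{1,c(t_k)/(\ell_kt_k)\}$. If stage $k$ copies $M_i$, then $c_i(t)\ge\ell_kt$ after each prediction, since the claim was alive one step earlier. Fact 3 (b) gives

$$c(t)\ge\theta_k\ell_k^2\,t\qquad\text{for }t_k\le t\le t_{k+1}.$$

This also holds for a stage that fails at once. So $\theta_{k+1}\ge\theta_k$ after a failure, while $\theta_{k+1}\ge\frac{k-1}{k+1}$ after a success. Therefore $\theta_k\to1$, and $\liminf c(t)/t\ge r^4$. ∎

**Example 5** *There is one learner which, for every class $\mathcal S$ and every permanence $p$, predicts the drift class $\mathcal S[p]$ of [3] with density $q^4$ whenever some primitive recursive learner predicts it with density $q$.*

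This is Theorem 4 for the family of all primitive recursive learners. The learner is given none of $\mathcal S$, $p$ and $q$.

## 3 Lower Bounds for Concrete Families

The lower bounds need many members of which at most one can be doing very badly at any time.

**Definition 6** *Let $0<\kappa\le1$. A family is* $\kappa$-rich *iff, for every $n$, there are arbitrarily large $B$ and $\{0,1\}$-valued members $N_1,\ldots,N_n$ such that the following hold for every* block *$J=\{kB,\ldots,kB+B-1\}$ and all binary data preceding it.*

*(a) For all binary data on $J$ and all $i\ne j$, $c_j(J)\ge\kappa B-(n+2)(c_i(J)+1)$.*

*(b) For each $i$, some binary data on $J$ give $c_i(J)=B$ and $c_j(J)\ge B/2$ for all $j$.*

Summing (a) over an interval $I$ consisting of whole blocks gives

$$c_j(I)\ge\kappa|I|-(n+2)\big(c_i(I)+|I|/B\big)\qquad(i\ne j).\tag{1}$$

A learner is *finite-state* if its prediction is determined by the state of a finite automaton reading the data, with all nonzero values read as 1.

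**Example 7** *The periodic binary functions form a $\frac12$-rich family. The finite-state learners form a 1-rich family, and hence so do the primitive recursive learners.*

**Proof.** For the first part, let $N_i$ predict the $i$-th least significant binary digit of $t$, and let $B$ be a multiple of $2^n$. Any two of these functions differ on exactly half of each block. So $c_i(J)+c_j(J)\ge B/2$, and the values of $N_i$ witness (b).

For the second part, define $N_0,N_1,\ldots,N_n$ together. The *score* of a learner is its number of correct predictions so far in the current block. The learner of least score, with ties resolved by least index, predicts 1. All others predict 0. These learners are finite-state.

Let $m$ be the least score at the end of a block. Each 1 in the block raises a score which is minimal at that moment, and hence at most $m$. So the block contains at most $(n+1)(m+1)$ ones. At each 0, at least one of $N_i,N_j$ is right. Thus $c_i(J)+c_j(J)\ge B-(n+1)(c_i(J)+1)$, which gives (a). On a block of zeros only $N_0$ errs, which gives (b). ∎

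**Theorem 8** *Every density profile $\phi$ for a $\kappa$-rich family satisfies $\liminf_{q\to0}\phi(q)/q^4\le\kappa^{-4}$.*

**Proof.** Suppose $M$ has a profile violating this bound. Then there are $\mu\in(0,\kappa)$ and $E>0$ such that $\phi(\mu e^{-u})>e^{E-4u}$ for all large $u$. Let $w$ be an integer that is sufficiently large in terms of these data, and put

$$\lambda=1+w^{-3},\quad n=w^6,\quad u_j=w\lambda^{j-1},\quad q_j=\mu e^{-u_j},\quad\theta=\mu e^{-w/5}.$$

Take $N_1,\ldots,N_n$ from Definition 6, with $B$ large. As $n\theta$ and $n/B$ are small compared with $\kappa-\mu$, (1) yields a time $t_0$ such that, on all binary data and for all $t\ge t_0$,

$$c_i(t)\le\theta t\quad\Longrightarrow\quad c_j(t)\ge\mu(t+1)\text{ for all }j\ne i.\tag{2}$$

Only times $t\ge t_0$ are considered below. Call $j$ *high* at $t$ if $c_j(t)\ge\mu(t+1)$, *low* if $c_j(t)<q_j(t+1)$, and *safe* if $c_j(t)\ge q_jt$. Three observations follow directly.

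- If one index is low, all others are high by (2), and hence not low.
- If $j$ is not low at $t$, or if it is safe at $t$ and $N_j$ is right at $t$, then it is safe at $t+1$.
- If $j$ is high at $s$ and low at $t\ge s$, then $t/s\ge(t+1)/(s+1)\ge e^{u_j}$.

The *standard rule* extends the data as follows: if some $j$ is low, take the prediction of $N_j$; otherwise take a binary value on which $M$ errs. This rule keeps safe indices safe. It also eventually makes an unsafe index safe, since an unsafe index is low.

*Step 1: Locking.* Put $S(t)=\ln(t/c(t))$. We find a string $\sigma$, at whose end all indices are safe, such that on every binary extension and for all $j$ and $t\ge|\sigma|$,

$$j,j+1,\ldots,n\text{ safe throughout }[|\sigma|,t]\quad\Longrightarrow\quad S(t)<4u_j-E.\tag{3}$$

Start with any binary string of length $t_0$, and treat $j=n,n-1,\ldots,1$ in turn. First apply the standard rule until $j,\ldots,n$ are safe. Then consider only extensions keeping them safe. Suppose each such extension has a further one ending with $S(t)\ge4u_j-E$. Alternating these with steps of the standard rule gives a function which $N_j$ predicts with density $q_j$, but on which

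$$\liminf c(t)/t\le e^{E-4u_j}<\phi(q_j).$$

This is impossible, so some extension has no such further extension. Pass to it. Later choices keep $j,\ldots,n$ safe and therefore preserve this property. The final string is $\sigma$.

*Step 2: Forcing a trial.* Continue $\sigma$ by the standard rule forever. We find a time $t_1$ and an index $j_1$, low at $t_1$, with $S(t_1)\ge2u_{j_1}$.

Call $t\ge|\sigma|$ an *$i$-time* if $i$ is low at $t$. Beyond $\sigma$, the learner $M$ can be right only at such times. Since $N_i$ is right at every $i$-time, there are at most $q_i(t+1)+1$ of them up to $t$. Hence

$$\liminf c(t)/t\le nq_1<e^{-4w/5}<\phi(\theta).$$

So no $N_i$ has density $\theta$, and by (2) every index is high infinitely often. By (3), $M$ is right infinitely often. Let $j$ be the largest index with infinitely many $j$-times.

Choose a large $j$-time $s$ such that $j$ becomes high before the next $j$-time. Let $t_1>s$ be the next time at which any index is low, and call this index $j_1$. Then $j_1\le j$. Moreover, $j_1$ is high somewhere in $[s,t_1]$: at $s$ if $j_1\ne j$, and by the choice of $s$ otherwise. Thus $t_1\ge e^{u_{j_1}}s$.

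At an $i$-time $t\le s$ with $i\ne j$, the index $j$ is high, so $t+1\le e^{-u_j}(s+1)$. Counting $j$-times and other times separately gives

$$c(t_1)\le(\mu+nq_1)e^{-u_j}(s+1)+n+|\sigma|\le e^{-u_j}s,$$

because $\mu+nq_1<1$ and $s$ is large. Hence $S(t_1)\ge u_j+u_{j_1}\ge2u_{j_1}$.

*Step 3: Contradicting $M$.* Discard the data from time $t_1$ on, and instead make $M$ err at every step. Given $t_k$ and $j_k<n$, let $t_{k+1}$ be the first later time at which an index $j_{k+1}>j_k$ is low. All indices above $j_k$ are safe up to and including that time. The time exists, since otherwise (3) would bound $S(t)$ although $c(t)$ is constant.

Write $v_k=u_{j_k}$ and $S_k=S(t_k)$. The index $j_{k+1}$ is high at $t_k$ and low at $t_{k+1}$. Together with (3), this gives

$$2v_1\le S_1\le4w,\qquad S_k+v_{k+1}\le S_{k+1}\le4\lambda v_k-E.\tag{4}$$

For $z_k=S_k/v_k$ it follows that

$$0<\frac1{z_{k+1}}\le1-\frac{S_k}{S_{k+1}}\le1-\frac{z_k}{4\lambda-E/v_k}.$$

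In particular, $z_k<4\lambda\le5$ whenever $t_{k+1}$ is defined. Put $\delta=E/(8w)$. We have $z_1\ge2$, and $4\lambda-E/v_1\le4-2\delta$ since $v_1\le2w$. Hence $z_2\ge2+\delta$. Whenever $z_k\ge2+\delta$,

$$\frac1{z_k}-\frac1{z_{k+1}}\ \ge\ \frac{(z_k-2)^2}{4z_k}-(\lambda-1)\frac{z_k}{4\lambda}\ \ge\ \frac{\delta^2}{20}-w^{-3}\ \ge\ \frac{\delta^2}{40}.$$

So the sequence has only $O(w^2)$ terms. By (4), $v_k\le5^kw$, and therefore $j_k=O(kw^3)=O(w^5)<n$ for all these terms. But then the last term has a successor, a contradiction. ∎

## 4 Uniform Density Learners

Uniform density allows no long periods of failure, so the learner of Theorem 4 is unsuitable. Instead, the next learner reserves a share of its time for each promising hypothesis. Earlier hypotheses receive their shares in shorter pieces.

**Theorem 9** *For every family, some learner has uniform density profile $q^2/8$.*

**Proof.** Enumerate all triples $(i_k,a_k,b_k)$, $k\ge1$, with $1\le a_k\le b_k$. *Hypothesis* $k$ states that $M_{i_k}$ predicts $f$ with frequency $a_k$ out of $b_k$. Put

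$$r_k=a_k/b_k,\qquad D_k=2b_1\cdots b_k,\qquad B_1=b_1,\qquad B_{k+1}=B_kD_kb_{k+1}.$$

A *$k$-piece* is an interval $\{yB_k,\ldots,yB_k+B_k-1\}$.

At time $t$, consider the hypotheses $k\le t$ not yet refuted by the data. Let $r_k^-$ be the largest $r_l$ among those with $l<k$, or 0 if there is none. Such a hypothesis $k$ *requests* time $t$ iff

$$\lfloor t/B_k\rfloor\bmod D_k\ <\ D_k\cdot\frac{r_k-r_k^-}2.$$

The right-hand side is an integer. $M$ copies $M_{i_k}$ for the least requesting $k$, and predicts 0 if there is none.

Let hypothesis $K$ be true. From some time on, the hypotheses considered among $1,\ldots,K$ are exactly the true ones. Let $k_1<\cdots<k_m$ be those with $r_k>r_k^-$. Put $\rho_0=0$ and $\rho_j=r_{k_j}$, so that $\rho_m\ge r_K$.

Within every late $(k_j+1)$-piece, hypothesis $k_j$ requests exactly the fraction $(\rho_j-\rho_{j-1})/2$ of the $k_j$-pieces. On each requested piece, its learner is right at least the fraction $\rho_j$ of the time, and earlier hypotheses together request at most the fraction $\rho_{j-1}/2$. So on every late $(K+1)$-piece, the fraction of correct predictions of $M$ is at least

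$$\sum_{j=1}^m\frac{\rho_j-\rho_{j-1}}2\Big(\rho_j-\frac{\rho_{j-1}}2\Big)\ \ge\ \sum_{j=1}^m\frac{\rho_j^2-\rho_{j-1}^2}8\ \ge\ \frac{r_K^2}8.$$

Thus $M$ has uniform density $r_K^2/8$. If some member has uniform density $q$, then for every $r<q$ there is a true hypothesis with $r_K\ge r$. ∎

This schedule takes no account of how well $M$ itself is doing. Nevertheless its constant is optimal.

**Theorem 10** *Every uniform density profile $\phi$ for a $\kappa$-rich family satisfies $\liminf_{q\to0}\phi(q)/q^2\le1/(8\kappa)$.*

**Proof.** Suppose $M$ has a profile with $\phi(q)>Cq^2$ for all small $q$, where $8C\kappa>1$. Choose $\lambda>1$ and $\mu<\kappa$ with $8C\mu>\lambda^4$.

*Step 1: Parameters.* For $s>0$, put $q_0=\tau_0=h_0=\beta_0=0$ and, for $j\ge1$,

$$q_j=s\lambda^j,\quad\tau_j=Cq_j^2,\quad h_j=\max\Big\{h_{j-1},\frac{\lambda q_j-\beta_{j-1}}\mu\Big\},\quad\beta_j=\beta_{j-1}+\frac{\tau_j-\tau_{j-1}}{h_j}.$$

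Intuitively, $\beta_j$ is the success rate which $M$ must concede to the later members in order to keep its guarantees for the first $j$. The numbers $q_j,h_j,\beta_j$ are proportional to $s$.

First let $s=1$, and suppose that $z=\liminf\beta_j/q_j$ is finite. For every $H>\max\{0,(\lambda-z/\lambda)/\mu\}$ and all large $j$, we have $h_j\le Hq_j$, and consequently

$$\beta_j-\beta_{j-1}\ge\frac{2C}{\lambda H}(q_j-q_{j-1}).$$

Thus $zH\ge2C/\lambda$. Letting $H$ decrease and using $z(\lambda-z/\lambda)\le\lambda^3/4$, we get $8C\mu\le\lambda^4$, a contradiction. So $z=\infty$. It follows that $h_j$ is eventually constant and that $\beta_j$ has order $\lambda^{2j}$.

Now take $n$ large and choose $s$ so that $\beta_{n-1}=2$. Then $q_n=O(\lambda^{-n})$ and $h_n=O(\lambda^{-2n})$. We may therefore assume that $h_n\le1$, $q_n\le\frac12$, $\lambda(1-q_n)>1$, and $\phi(q_j)>\tau_j$ for $1\le j\le n$.

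Take $N_1,\ldots,N_n$ from Definition 6, with $B$ large. Write $y(I)=c(I)/|I|$ and $x_j(I)=c_j(I)/|I|$. By (1), on intervals of whole blocks,

$$x_j(I)\le\lambda q_n\quad\Longrightarrow\quad x_m(I)\ge\mu+q_n\text{ for all }m\ne j.\tag{5}$$

*Step 2: Rounds.* A *0-round* is a block of binary data, and $L_0=B$. For $j\ge1$, a *$j$-round* is a concatenation $I$ of $(j-1)$-rounds with $|I|\le L_j$ and $x_j(I)\ge q_j$, where $L_j\ge B$ is chosen below. A block as in Definition 6 (b) is a $j$-round for every $j$.

For $j=0,\ldots,n-1$ we find $L_j$, a number $K_j\ge1$, and a string $\sigma_j$ of whole blocks, such that every extension of $\sigma_j$ by finitely many $j$-rounds has two properties.

(I) Each of its intervals $I$ beyond $\sigma_j$ with $|I|\ge K_j$ has $y(I)\ge\tau_j$.

(II) One can append a $j$-round $I$ with $y(I)\le\tau_j+h_j(x_m(I)-\beta_j)$ for all $m>j$.

Given these, and any $K\ge K_j$, repeated use of (II) appends an interval $I$ with $K\le|I|<K+L_j$ which satisfies the same inequality. By (I), it also satisfies

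$$x_m(I)\ge\beta_j\qquad\text{for all }m>j.\tag{6}$$

(For $j=0$ this is trivial.) For $j=n-1$, inequality (6) says $x_n(I)\ge2$, which is the desired contradiction.

*Step 3: Induction.* For $j=0$, take the empty string and let $M$ err throughout the appended block. Now assume the statement for $j-1$. Fix a large $K\ge K_{j-1}$ and put $L_j=2(K+L_{j-1})$. By the definition of $\beta_j$, the inequality required in (II) is equivalent to

$$y\le\tau_{j-1}+h_j(x_m-\beta_{j-1}).\tag{7}$$

After any extension of $\sigma_{j-1}$ by $(j-1)$-rounds, append the interval $I$ supplied by Step 2 for $j-1$. If $x_j(I)\ge q_j$, then $I$ is a $j$-round. It satisfies (7) by (6) and $h_j\ge h_{j-1}$.

Otherwise $\beta_{j-1}\le x_j(I)<q_j$. Append blocks from Definition 6 (b), on which $N_j$ is always right, until the enlarged interval $I'$ first has $x_j(I')\ge q_j$. As $q_j\le\frac12$, we have $|I'|\le2|I|$, so $I'$ is a $j$-round. From $c_j(I')\le q_j|I'|+B$ and $|I'|\le|I|+c_j(I')$ we obtain, for $K$ large,

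$$c_j(I')\le\frac{q_j|I|+B}{1-q_j}\le\lambda q_j|I|.$$

On the added blocks, $M$ gains no more than $N_j$. On $I$, the induction hypothesis and $h_{j-1}\le1$ give $c(I)-c_j(I)\le(\tau_{j-1}-\beta_{j-1})|I|$. Hence

$$y(I')\le\frac{c(I')}{|I|}\le\tau_{j-1}+\lambda q_j-\beta_{j-1}\le\tau_{j-1}+h_j\mu.$$

By (5), $x_m(I')\ge\mu+q_n\ge\mu+\beta_{j-1}$ for $m>j$. So $I'$ satisfies (7). This establishes (II) for any $\sigma_j$ extending $\sigma_{j-1}$ by $j$-rounds.

Finally, suppose no such $\sigma_j$ and $K_j$ satisfy (I). Then one can extend $\sigma_{j-1}$ by infinitely many $j$-rounds so that $y(I)<\tau_j$ on arbitrarily long intervals. The rounds have bounded length, so $N_j$ predicts the resulting function with uniform density $q_j$. This contradicts $\phi(q_j)>\tau_j$. ∎

## 5 Families of Two Learners

With two learners, the only alternative to a failing learner is the other one. The learner can then often avoid the cost of changing, which saves exactly one factor $q$. Claims and favourites are as in Section 2.

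**Theorem 11** *For every family of two learners, some learner has density profile $q^3$.*

**Proof.** $M$ predicts 0 until some member has been right once. It then works in stages, each with a *current* learner $M_i$ and a level $\ell\in(0,1)$, initially $M_0$ and $\frac12$. Let $k-1$ be the number of earlier successes.

At time $t$ the stage *fails* if $c_i(t)<\ell(t+1)$. Otherwise it *succeeds* if it has made a prediction and $c(t)\ge(1-\frac1k)c_i(t)$. If neither happens, $M$ copies $M_i$. The next stage has one of three types.

(I) After a success, change the learner and take the level $c_i(t)/(t+1)$, where $M_i$ is the learner just left. This does not lower the level.

(II) After a failure, suppose that for some $\ell'\in[\ell^2,\ell]$ the $\ell'$-favourite concerns $M_i$. Keep $M_i$ and take the rate of that claim as the level. This rate lies in $[\ell^2,\ell)$, and the claim is also the favourite for it.

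(III) After any other failure, change the learner and take the level $\ell^2$.

A stage of type II always makes a prediction, and repeated squaring eventually allows one. So $M$ is total.

Fix a true claim of rate $r$ about $M_j$, and consider only sufficiently late stages. Write $\ell$ for the level of a stage and $\ell_0$ for that of its predecessor.

First, a stage with $\ell<r$ cannot fail. In type I, the learner just left is not $M_j$, so the current one is. In type II, the selected claim is true by Fact 3 (a). In type III, the $\min\{\ell_0,r\}$-favourite is true, and it concerns the new learner because (II) did not apply. Consequently, stages of types II and III have $\ell_0\ge r$ and $\ell\ge r^2$. After every prediction we have $c_i(t)\ge\ell t$. In type III we also have $c_i(t)\ge rt$, either because $\ell\ge r$ or by the true favourite just mentioned.

Second, there are infinitely many successes. Otherwise the level eventually never rises, and so type III occurs only finitely often. Then $M$ eventually copies a single $M_i$, at levels bounded away from 0. Thus $c_i\to\infty$ and $c-c_i$ is eventually constant. A correct prediction cannot cause failure, so one eventually causes success.

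Third, fix $\theta<1$. From some success on, stages of types I and III start with $c(t)\ge\theta\ell t$, and all stages maintain $c\ge\theta\ell c_i$. This follows by induction, using Fact 3 (b). For type I it comes from the success test. For type II only the level changes, and it drops. Before a stage of type III, the failed stage either made no prediction, so that $c(t)\ge\theta\ell_0t$, or ended with $c_i(t)\ge\ell_0t$. In both cases $c(t)\ge\theta\ell_0^2t$.

It remains to check that $c(t)\ge\theta r^3t$ after each prediction.

- In type II, the bound $c\ge\theta\ell_0c_i$ persists, so $c(t)\ge\theta\ell_0\ell t\ge\theta r^3t$.
- In type III, $c(t)\ge\theta\ell rt\ge\theta r^3t$.
- In type I with $i\ne j$, we have $\ell\ge r$, so $c(t)\ge\theta r^2t$.
- In type I with $i=j$, the preceding stage falls under one of the previous cases. Hence $\ell\ge\ell_0\ge r^2$ and $c(t)\ge\theta\ell rt\ge\theta r^3t$.

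Letting $\theta\to1$ and $r\to q$ completes the proof. ∎

**Example 12** *Let $M_0$ and $M_1$ be the constants 0 and 1. Every density profile $\phi$ for this family satisfies $\liminf_{q\to0}\phi(q)/q^3\le1$.*

**Proof.** Otherwise there is an $\varepsilon\in(0,\frac12)$ such that $\phi(r)>r^3/(1-\varepsilon)^2$ for all $r\le\varepsilon$. Put $q=\varepsilon^3$. Call $t$ *forced* if $c_1(t)<q(t+1)$. Let $f(t)=1$ at forced times, and let $f(t)$ be a binary value on which $M$ errs at all other times.

Then $M_1$ has density $q$, and there are at most $q(s+1)+1$ forced times up to $s$. Since $q<\phi(\varepsilon)$, the learner $M_0$ does not have density $\varepsilon$. So $r=\max\{q,\liminf c_0(t)/t\}$ is less than $\varepsilon$. Some member has density $r$, so $M$ has density $\phi(r)>0$. In particular, infinitely many times are forced.

Choose arbitrarily large $x$ with $c_0(x)\le(r+o(1))x$, and let $s<x\le t$ be consecutive forced times. Since exactly one constant is right at each time,

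$$(1-q-o(1))s\le c_0(x)\le(r+o(1))x,\qquad(1-r-o(1))x\le c_1(t)\le(q+o(1))t.$$

Also $c(t)\le(q+o(1))s$. Therefore

$$\liminf_t\frac{c(t)}t\le\frac{q^2r}{(1-q)(1-r)}\le\frac{r^3}{(1-\varepsilon)^2}<\phi(r),$$

a contradiction. ∎

## 6 Concluding Remarks

For $q$ above about $0.544$, the weighted majority bound $2q-1$ exceeds $q^4$. The two methods can be combined. Let $W$ be any learner, added to the family, and let $\rho\in(0,1)$ be rational. In Theorem 4, cap the level at $\rho$. Let a stage of level $\rho$ copy $W$ as long as $c_W(t)\ge\rho(t+1)$, and fail otherwise.

If such a stage never ends, $M$ has density $\rho$. Otherwise the proof of Theorem 4 applies to all $r<\rho$. So $M$ has profile $\min\{q,\rho\}^4$. Moreover, if $W$ has density greater than $\rho$, then there is a true claim of rate $\rho$, the level eventually reaches $\rho$ and stays there, and $M$ agrees with $W$ almost everywhere. Thus the weighted majority guarantee can be kept wherever it exceeds $\rho$.

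The lower bounds above concern small $q$, and the best profiles for intermediate $q$ remain open. For families consisting only of functions, the exponents 4 and 2 are settled, but the constants are determined only within factors of 16 and 2, respectively. It would also be interesting to find the optimal density exponent for each fixed family size greater than two.
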